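# On Relative Lipschitz Continuity of Monotone Operators: Bregman Distances Suffice up to a Logarithm, but Not Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract** Extragradient methods with Bregman distances rely on a three-point inequality between the operator and the distance, known as relative Lipschitz continuity. Every maximally monotone operator with domain $\mathbb R^n$ satisfies it, with constant 2, for its own Bregman-type distances in the sense of Burachik and Martínez-Legaz. We ask whether a classical Bregman distance can always play this role. For $n\ge2$ it cannot: a generic continuous monotone map on the unit ball satisfies the inequality on no open ball, whatever convex function is used. However, every monotone map of the unit ball into itself, continuous or not, satisfies it up to an additive error $\varepsilon$, for a differentiable convex function with Lipschitz constant $O(n^2\log(1/\varepsilon))$. For $n\ge2$, a Lipschitz constant of order at least $(\log(1/\varepsilon)/\log\log(1/\varepsilon))^{1-1/n}$ is needed in the worst case. Hence no smaller power of the logarithm works in all dimensions.

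## 1 Introduction

Let $C\subseteq\mathbb R^n$ be closed and convex, and let $S$ be monotone. The variational inequality problem asks for $x\in C$ such that $\langle z-x,Sx\rangle\ge0$ for all $z\in C$. The mirror-prox method [13] approaches it by steps penalized with the Bregman distance
$$D_f(x,y):=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle$$
of a convex function $f$. Its analysis has two ingredients. One is the identity that makes sums of Bregman distances telescope. The other ties $f$ to the operator:
$$\langle x-z,Sx-Sy\rangle\le D_f(x,y)+D_f(z,x)+\varepsilon\quad\text{for all }x,y,z\in C. \tag{1.1}$$
For $\varepsilon=0$ this is the relative Lipschitz continuity of [8], with the constant absorbed into $f$. The version with an error appears in [18]. After $k$ steps the method has accuracy $k^{-1}\sup D_f+\varepsilon$, so one wants $f$ to be small.

Inequality (1.1) holds with $\varepsilon=0$ for a quadratic $f$ if $S$ is Lipschitz, and for $f=g$ if $S=\nabla g$. If $S$ is only known to take values in the unit ball, the standard choice is $f=|\cdot|^2/\varepsilon$, which gives the rate $k^{-1/2}$.

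Burachik and Martínez-Legaz [6] attached Bregman-type distances to every maximally monotone operator, with algorithms for variational inequalities as their motivation; see also [5]. Our starting point is that these distances satisfy the analogue of (1.1) automatically, with constant 2 and no error (Proposition 3.1). They need not telescope. This raises the question of whether both ingredients can always be had at once. *Is every monotone operator relatively Lipschitz with respect to some classical Bregman distance?* A universality theorem in this spirit is known for mirror descent in online learning [17]. We know of no earlier answer for (1.1).

We prove the following for maps on the Euclidean unit ball of $\mathbb R^n$.

- The answer is negative for every $n\ge2$, even locally and for continuous operators. Failure is in fact generic (Theorem 3.5).
- Every monotone map with values in the unit ball satisfies (1.1) for a convex $f$ with Lipschitz constant $O(n^2\log(1/\varepsilon))$, instead of $O(1/\varepsilon)$ (Theorem 3.3).
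- For $n\geq 2$, the power of the logarithm cannot be lower than $1-1/n$ (Theorem 3.4).

The two negative results also cover distances obtained by integrating a monotone map that is not a gradient.

The positive result combines Perron's method with a volume argument of Alexandrov–Bakelman–Pucci type [7], based on the Jacobian of a monotone map [1]. The matrix inequality that we solve in this way is of the kind used for bilinear problems in [16]. We then apply the log-Laplace smoothing whose self-concordance underlies [4]. The negative results come from a self-similar construction.

Section 2 collects the tools. Section 3 introduces the inequality and states the three theorems. Section 4 proves the upper bound and applies it to mirror-prox. Section 5 proves the lower bound and the generic failure.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $e_1,\dots,e_n$ for the standard basis. A *map* is single-valued but need not be continuous. The conjugate of a convex function $f$ is $f^*$.

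Let $S:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximally monotone. The family $\mathcal H(S)$ consists of the lower semicontinuous convex functions $h\ge\langle\cdot,\cdot\rangle$ for which equality holds exactly on the graph of $S$. Its smallest element [11] is the Fitzpatrick function $\mathcal F_S$, given by
$$\mathcal F_S(x,w)-\langle x,w\rangle=\sup\{\langle m-x,w-m^*\rangle: m^*\in Sm\}. \tag{2.1}$$
For $h\in\mathcal H(S)$, we use the following distance from [6, Definition 3.1]:
$$\mathcal D_S^{\sharp,h}(x,y):=\sup_{w\in Sy}\,[h(x,w)-\langle x,w\rangle].$$

**Definition 2.1** A *kernel* on a convex set $C$ is a monotone map $G:C\to\mathbb R^n$. Its distance is
$$D_G(x,y):=\int_0^1\langle x-y,\,G(y+t(x-y))-G(y)\rangle\,dt .$$
The kernel is *classical* if it is a selection of $\partial f$ for a convex function $f$. In that case $D_G(x,y)=f(x)-f(y)-\langle x-y,G(y)\rangle$.

Such line integrals appear in [3]. Divergences attached to operators are also the basis of [19]. Note that $D_G\geq0$, and that $D_G$ does not change when an affine map with skew-symmetric linear part is added to $G$.

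**Fact 2.2** ([9], [15, Chapter 12]) Every monotone subset of $\mathbb R^n\times\mathbb B$ lies in the graph of a maximally monotone operator $S$ with domain $\mathbb R^n$ and range in $\mathbb B$. Such an $S$ is single-valued and continuous at almost every point. Each set $Sx$ is the convex hull of the limits of $Sx_j$, where $x_j\to x$ runs through these points.

**Fact 2.3** ([10, Chapter 6]) A finite convex function on an open set has a second-order expansion almost everywhere. Its distributional Hessian is a positive semidefinite matrix measure, whose absolutely continuous part has the pointwise Hessian as density. The Hessians of its mollifications converge almost everywhere to the pointwise Hessian.

**Fact 2.4** ([2]) If $X$ is a random vector with a log-concave density, then $\mathbb E\langle d,X-\mathbb EX\rangle^4\le K(\operatorname{Var}\langle d,X\rangle)^2$ for all $d$, where $K$ is an absolute constant.

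## 3 The Three-Point Inequality

We first show that the distances of [6] always satisfy the inequality.

**Proposition 3.1** *Let $S$ be maximally monotone with domain $\mathbb R^n$, and let $h\in\mathcal H(S)$. For all $x,y,z$, all $v\in Sx$ and all $w\in Sy$,*
$$\langle x-z,v-w\rangle\le2\mathcal D_S^{\sharp,h}(x,y)+2\mathcal D_S^{\sharp,h}(z,x).$$
*If the range of $S$ lies in $\mathbb B$, then $\mathcal D_S^{\sharp,\mathcal F_S}(x,y)\le2|x-y|$.*

*Proof* Let $m:=(x+z)/2$ and $m^*\in Sm$. By (2.1), the two distances are at least $\langle m-x,w-m^*\rangle$ and $\langle m-z,v-m^*\rangle$, respectively. These numbers add up to $\frac12\langle x-z,v-w\rangle$.

For the last claim, take any $(m,m^*)$ in the graph. Monotonicity gives $\langle m-x,w-m^*\rangle\le\langle y-x,w-m^*\rangle\le2|x-y|$. □

So, for a bounded operator, the inequality holds with a distance that obeys the same linear bound as the Bregman distance of a Lipschitz function. We now measure how well kernels can imitate this.

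**Definition 3.2** Let $S:C\to\mathbb R^n$ be a map and $\varepsilon\ge0$. A kernel $G$ on $C$ is *$\varepsilon$-adapted to $S$* if
$$\langle x-z,Sx-Sy\rangle\le D_G(x,y)+D_G(z,x)+\varepsilon\quad\text{for all }x,y,z\in C. \tag{3.1}$$
We denote by $\Lambda_n(\varepsilon)$ the infimum of those $L$ for which every monotone map $S:\mathbb B\to\mathbb B$ has an $\varepsilon$-adapted classical kernel $G:\mathbb B\to L\mathbb B$.

In dimension one every monotone map is a classical kernel, and it is $0$-adapted to itself. Hence $\Lambda_1(\varepsilon)\le1$. Our main results describe what happens in general.

**Theorem 3.3** *There is an absolute constant $K$ with the following property. For every monotone map $S:\mathbb B\to\mathbb B$ and every $\varepsilon\in\,]0,1/2]$, there is a continuously differentiable convex function $F:\mathbb R^n\to\mathbb R$ such that $|\nabla F|\le Kn^2\log(1/\varepsilon)$ and*
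$$|\langle x-z,Sx-Sy\rangle|\le D_F(x,y)+D_F(z,x)+\varepsilon\quad\text{for all }x,y,z\in\mathbb B. \tag{3.2}$$

**Theorem 3.4** *Let $n\ge2$. There is $\gamma_n>0$ such that, for every sufficiently large integer $N$, some Lipschitz monotone map $S_N:\mathbb R^n\to\mathbb B$ has the following property. Every kernel $G$ on $\mathbb B$, classical or not, which is $N^{-12N}$-adapted to $S_N$ satisfies*
$$\sup_{\mathbb B}|G|\ge\gamma_nN^{1-1/n}.$$

Choose the largest $N$ with $N^{-12N}\ge\varepsilon$. The two theorems then give, for $n\ge2$, small $\varepsilon$ and some $\gamma_n'>0$,
$$\gamma_n'\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{1-1/n}\le\Lambda_n(\varepsilon)\le Kn^2\log(1/\varepsilon). \tag{3.3}$$

**Theorem 3.5** *Let $n\ge2$, and let $\mathcal M$ be the complete metric space of continuous monotone maps $\mathbb B\to\mathbb R^n$ with the uniform distance. For every $S$ in a residual subset of $\mathcal M$, there is no open ball $V\subseteq\mathbb B$ on which $S$ has a $0$-adapted kernel.*

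**Remark 3.6** Positive multiples of kernels are kernels. Thus Theorem 3.5 also excludes (3.1) with $\varepsilon=0$ and any constant in front of the distances.

## 4 A Kernel of Logarithmic Size

We first find one convex function that controls the whole Jacobian of $S$, including its skew-symmetric part. Smoothing this function at height $t$ will then handle all triples for which the left-hand side of (3.2) is of order $nt$.

### 4.1 Majorizing the Jacobian

We say that a symmetric matrix $B$ *majorizes* a matrix $A$ if
$$2\langle b,Aa\rangle\le\langle a,Ba\rangle+\langle b,Bb\rangle\quad\text{for all }a,b\in\mathbb R^n.$$
This property is preserved when $B$ increases. For positive definite $B$, it means that $\|B^{-1/2}AB^{-1/2}\|\le1$.

For a smooth map $S$, we say that a convex function $f$ *majorizes $S$* on an open set if $\nabla^2f$ majorizes the Jacobian $S'$ almost everywhere in that set. By Fact 2.3, this is equivalent to the same inequalities in the sense of distributions. It is therefore preserved by locally uniform limits of $f$, and by mollifying $f$ and $S$ together.

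**Lemma 4.1** *Every smooth monotone map $S:\mathbb R^n\to\mathbb B$ is majorized on $\mathbb R^n$ by a convex function with Lipschitz constant $3n$.*

*Proof* Put $L:=3n$. By the Arzelà–Ascoli theorem, it suffices to find an $L$-Lipschitz convex function on $\mathbb R^n$ that majorizes $S$ on a given open ball $\Omega$. Suppose that there is none.

Let $\mathcal A$ be the family of nonnegative $L$-Lipschitz convex functions $f$ that majorize $S$ on $\Omega\cap\{f>0\}$. It contains $L\operatorname{dist}(\cdot,\Omega)$. It is stable under finite maxima, because at almost every point the Hessian of a maximum is at least the Hessian of a function attaining it.

By our assumption, each member of $\mathcal A$ vanishes somewhere in $\Omega$. Hence $\bar f:=\sup\mathcal A$ is finite. It is the locally uniform limit of an increasing sequence in $\mathcal A$, so $\bar f\in\mathcal A$. Since $\bar f\ge L\operatorname{dist}(\cdot,\Omega)$, the function $u:=\bar f^*$ is finite on $L\mathbb B$.

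Let $|p|<L$ be a point where $u$ has a second-order expansion. Put $x:=\nabla u(p)$, $U:=\nabla^2u(p)$ and $M:=U^{1/2}S'(x)U^{1/2}$. We claim that $\|M\|\ge1$.

If not, then for small $\gamma>0$ the matrix $B:=(U+2\gamma I)^{-1}$ majorizes $S'$ near $x$. Apply the inequality $\bar f(x+h)\ge\langle x+h,p+k\rangle-u(p+k)$ with $k:=(U+\gamma I)^{-1}h$. For small $h$ it gives
$$\bar f(x+h)\ge\bar f(x)+\langle h,p\rangle+\tfrac12\langle h,(U+\gamma I)^{-1}h\rangle .$$
Consider the quadratic function
$$q(x+h):=\bar f(x)+\langle h,p\rangle+\tfrac12\langle h,Bh\rangle+\beta.$$
On a small closed ball around $x$, it is $L$-Lipschitz and majorizes $S$. For small $\beta>0$, it is less than $\bar f$ on the boundary of that ball. Replacing $\bar f$ by $\max\{\bar f,q\}$ in the ball gives a member of $\mathcal A$ which exceeds $\bar f$ at $x$. This contradiction proves the claim.

By monotonicity $\langle\xi,M\xi\rangle\ge0$, so $|(I+M)\xi|^2\ge|\xi|^2+|M\xi|^2$. All singular values of $I+M$ are thus at least $1$, and the largest is at least $\sqrt2$. Its determinant is positive. Therefore
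$$\det\big(I+S'(\nabla u(p))\nabla^2u(p)\big)=\det(I+M)\ge\sqrt2\quad\text{for almost every }p\in L\mathbb B. \tag{4.1}$$

Fix $\ell<L$. Let $u_j$ be mollifications of $u$ on $\ell\mathbb B$, and put $\Psi_j(p):=p+S(\nabla u_j(p))$. The Jacobian determinant of $\Psi_j$ is positive, for the same reason as above.

Moreover, $\Psi_j$ is injective. Suppose that $\Psi_j(p)=\Psi_j(p')$. Pairing with $\nabla u_j(p)-\nabla u_j(p')$ and using monotonicity gives $\langle p-p',\nabla u_j(p)-\nabla u_j(p')\rangle=0$. For a convex function this forces $\nabla u_j(p)=\nabla u_j(p')$, and then $p=p'$.

Since $\Psi_j(\ell\mathbb B)\subseteq(\ell+1)\mathbb B$, the change of variables formula, Fatou's lemma and (4.1) yield $\sqrt2\,\ell^n\le(\ell+1)^n$. Letting $\ell\to3n$ gives $\sqrt2\le e^{1/3}$, which is false. □

### 4.2 Smoothing at a Given Height

Let $f$ be a convex Lipschitz function on $\mathbb R^n$ such that $\operatorname{dom}f^*$ has nonempty interior. For $t>0$, define
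$$f_t(x):=t\log\int\exp\frac{\langle x,p\rangle-f^*(p)}{t}\,dp .$$
Let $\mu_x$ be the log-concave probability measure whose density is proportional to the integrand. The function $f_t$ is smooth and convex, and $\nabla f_t(x)$ is the mean of $\mu_x$. In particular, $f_t$ inherits the Lipschitz bound of $f$. Also,
$$\langle d,\nabla^2f_t(x)d\rangle=t\|d\|_x^2,\qquad\text{where }\|d\|_x:=t^{-1}(\operatorname{Var}_{\mu_x}\langle d,\cdot\rangle)^{1/2}.$$

**Lemma 4.2** *There is an absolute constant $r\in\,]0,1]$ such that the following hold.*

(a) *If $\|\xi-x\|_x\ge r/4$, then both $D_{f_t}(\xi,x)$ and $D_{f_t}(x,\xi)$ are at least $r^2t/128$.*

(b) *If $\|\xi-x\|_x\le r$ and $q\in\partial f(\xi)$, then $|\langle d,q-\nabla f_t(x)\rangle|\le8nt\|d\|_x$ for all $d$.*

*Proof* The derivative in direction $h$ of $\operatorname{Var}_{\mu_x}\langle d,\cdot\rangle$ is $t^{-1}\mathbb E[\langle d,p-\bar p\rangle^2\langle h,p-\bar p\rangle]$, where $\bar p$ is the mean. By the Cauchy–Schwarz inequality and Fact 2.4, $|\partial_h\log\|d\|_x|\le K'\|h\|_x$ with $K'$ absolute. Integrate this along a segment, first for $d=h$ and then for arbitrary $d$. We obtain an absolute $r$ such that
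$$\tfrac12\|\cdot\|_x\le\|\cdot\|_\xi\le2\|\cdot\|_x\quad\text{whenever }\|\xi-x\|_x\le r. \tag{4.2}$$

Both distances in (a) increase as $\xi$ moves away from $x$ along a ray. We may thus assume that $\|\xi-x\|_x=r/4$. Then (a) follows from (4.2) and Taylor's formula.

For (b), note that $q$ maximizes the density of $\mu_\xi$. Hence $\mu_\xi$ is a mixture of uniform distributions on convex sets containing $q$. Polar coordinates around $q$ show, as in [14], that $p-q$ has the law of $\theta^{1/n}Z$. Here $\theta$ is uniform on $[0,1]$ and independent of the random vector $Z$. For $X:=\langle d,p-q\rangle$ we get
$$\mathbb EX=\frac n{n+1}\mathbb E\langle d,Z\rangle,\qquad \mathbb EX^2=\frac n{n+2}\mathbb E\langle d,Z\rangle^2 .$$
It follows that $(\mathbb EX)^2\le n(n+2)\operatorname{Var}X$. Consequently,
$$|\langle d,q-\nabla f_t(\xi)\rangle|\le(n+1)t\|d\|_\xi\le2(n+1)t\|d\|_x.$$
By (4.2) we also have $|\langle d,\nabla f_t(\xi)-\nabla f_t(x)\rangle|\le4t\|d\|_x$. Adding the two bounds proves (b). □

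**Lemma 4.3** *Suppose that $f$ majorizes a smooth monotone map $S$ on $\mathbb R^n$. If $|\langle x-z,Sx-Sy\rangle|>6nt$, then*
$$D_{f_t}(x,y)+D_{f_t}(z,x)\ge r^2t/128.$$

*Proof* Put $a:=y-x$ and $d:=\pm(z-x)$. By Lemma 4.2(a), it suffices to prove that $\langle d,Sy-Sx\rangle\le6nt$ whenever $\|a\|_x,\|d\|_x<r/4$.

For $\lambda,\theta\in[0,1]$, put $\zeta(\lambda,\theta):=x+(\lambda-1)d+\theta(a+d)$. Then $\|\zeta-x\|_x<3r/4$. Monotonicity in the direction $d$ gives
$$\langle d,Sy-Sx\rangle\le\int_0^1\langle d,S\zeta(\lambda,1)-S\zeta(\lambda,0)\rangle\,d\lambda=\int_0^1\!\!\int_0^1\langle d,S'(\zeta)(a+d)\rangle\,d\theta\,d\lambda .$$
If $f$ is smooth, the last integrand is at most $\frac12(\partial_{a+d}^2f+\partial_d^2f)(\zeta)$. Integrate the first term in $\theta$ and the second in $\lambda$. Lemma 4.2(b) bounds the result by
$$\tfrac12\cdot16nt\,(\|a+d\|_x+\|d\|_x)\le6nt.$$

For general $f$, perform this computation with mollifications of $f$ and $S$, keeping the norm $\|\cdot\|_x$ fixed. The bound of Lemma 4.2(b) holds for the mollified gradients at the points $\zeta$, because $\|\zeta-x\|_x<3r/4$. We can then pass to the limit. □

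*Proof of Theorem 3.3* Suppose first that $S:\mathbb R^n\to\mathbb B$ is smooth. Let $f$ be the function from Lemma 4.1 plus $|\cdot|$. Then $f$ majorizes $S$, it is $4n$-Lipschitz, and $\operatorname{dom}f^*$ has nonempty interior. Put
$$t_j:=\frac{4\cdot2^{-j}}{6n},\qquad J:=\lceil1+\log_2(4/\varepsilon)\rceil,\qquad F:=\frac{1536\,n}{r^2}\sum_{j=1}^Jf_{t_j}.$$
The gradient of $F$ satisfies the required bound.

Let $\Gamma\le4$ be the left-hand side of (3.2). If $\Gamma>\varepsilon$, there is $j\in\{1,\dots,J\}$ with $6nt_j<\Gamma\le12nt_j$. Lemma 4.3 then gives $D_F(x,y)+D_F(z,x)\ge12nt_j\ge\Gamma$.

For general $S$, take the extension given by Fact 2.2 and apply the above to its mollifications. The resulting functions $F$ have uniformly bounded gradients. They also have uniformly bounded Hessians, since $\|\nabla^2f_t\|\le(4n)^2/t$. After adding constants, a subsequence converges in $C^1_{\rm loc}$. The limit satisfies (3.2) whenever $x$ and $y$ are continuity points of the extension. The inequality is preserved by limits and by convex combinations of the values $Sx$ and $Sy$. Fact 2.2 therefore gives it at all points. □

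### 4.3 The Mirror-Prox Method

The function $F$ does not depend on the constraint set, or on constant shifts of the operator.

**Corollary 4.4** *Let $S:\mathbb B\to\mathbb B$ be monotone, let $k\ge2$, and let $F$ be given by Theorem 3.3 with $\varepsilon=1/k$. Take any closed convex set $C\subseteq\mathbb B$, any $x_0\in C$ and any $v\in\mathbb R^n$. Put $T:=S+v$, and choose*
$$y_i\in\operatorname*{argmin}_{C}\{\langle\cdot,Tx_i\rangle+D_F(\cdot,x_i)\},\qquad x_{i+1}\in\operatorname*{argmin}_{C}\{\langle\cdot,Ty_i\rangle+D_F(\cdot,x_i)\}.$$
*Then $\bar y:=\frac1k\sum_{i<k}y_i$ satisfies $\sup_{z\in C}\langle\bar y-z,Tz\rangle=O(n^2\log k/k)$, with an absolute constant.*

*Proof* We follow the standard argument of [8, 13]. For $z\in C$, the optimality conditions give
$$\langle y_i-x_{i+1},Tx_i\rangle\le D_F(x_{i+1},x_i)-D_F(x_{i+1},y_i)-D_F(y_i,x_i),$$
$$\langle x_{i+1}-z,Ty_i\rangle\le D_F(z,x_i)-D_F(z,x_{i+1})-D_F(x_{i+1},x_i).$$
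Adding (3.2) for the triple $(y_i,x_i,x_{i+1})$, we get
$$\langle y_i-z,Ty_i\rangle\le D_F(z,x_i)-D_F(z,x_{i+1})+1/k.$$
Average over $i$, and use monotonicity and the bound $D_F\le4\sup|\nabla F|$ on $\mathbb B\times\mathbb B$. □

This corollary describes the reach of Bregman geometries. It is not a complexity bound, since $F$ depends on $S$ and $k$ and we give no procedure for computing it.

## 5 Operators with No Adapted Kernel

The construction starts from a polyhedral subdivision of a cube of values. By giving up a volume of order $\delta^n$, we can insert one triple that forces any adapted kernel to increase by about $\delta$ across one of two large faces. The rest of the cube is filled with small copies of the same configuration. A fixed proportion of the volume survives $\delta^{-n}$ generations, and the forced increases add up to order $\delta^{1-n}$.

### 5.1 The Construction

Fix $n\ge2$ and a large integer $N$. In this section, the constants in $O(\cdot)$ depend only on $n$. Put
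$$\eta:=1/N,\quad\delta:=\eta^{1/n},\quad s:=\eta^2,\quad\sigma:=\eta^5,\quad\tau:=\eta^9,\quad\kappa:=(1-\eta)\eta .$$
Let $Q:=[-1,1]^n$. Write $p=(p_1,p_2,p')$, with the convention $|p'|_\infty=0$ if $n=2$.

Let $W$ consist of $0$, $e_1$, $e_2$ and the points $e_1+e_2\pm e_i$ for $3\le i\le n$. If $n=2$, the latter points are replaced by $e_1+e_2$. Put $g:=0$ on $\{0,e_1,e_2\}$ and $g:=\delta$ on the rest of $W$. Define
$$u(p):=\max_{w\in W}\{\langle w,p\rangle-g(w)\}=\max\{0,\ p_1,\ p_2,\ p_1+p_2+|p'|_\infty-\delta\}.$$
Let $P_w$ be the set of $p\in Q$ at which $w$ attains the maximum. These polytopes subdivide $Q$, and
$$\langle w-\tilde w,p-\tilde p\rangle\ge0\quad\text{for }p\in P_w,\ \tilde p\in P_{\tilde w}. \tag{5.1}$$
The face $P_0\cap P_{e_1}$ contains $\{p_1=0,\ -1\le p_2\le-\frac12,\ |p'|_\infty\le\frac12\}$. Its area is thus at least $1/2$, and the same holds for $P_0\cap P_{e_2}$.

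The basic triple, and the values to be taken at $x^\circ$ and $y^\circ$, are
$$x^\circ:=se_2,\quad y^\circ:=\tfrac12e_1,\quad z^\circ:=\tfrac12e_2,\qquad b:=-\delta e_1,\quad a:=\delta e_2 .$$
They satisfy
$$\langle x^\circ-z^\circ,b-a\rangle=\langle y^\circ-x^\circ,a-b\rangle=\delta(\tfrac12-s)\ge\delta/4. \tag{5.2}$$

**Lemma 5.1** *If $p\in P_w$ and $|p|_\infty\ge3\delta$, then $\langle w-x^\circ,p-b\rangle\ge0$ and $\langle w-y^\circ,p-a\rangle\ge0$.*

*Proof* Since $\langle w,p\rangle=u(p)+g(w)$, the two expressions equal
$$[u(p)-sp_2]+[g(w)+\delta w_1]\qquad\text{and}\qquad[u(p)-p_1/2]+[g(w)-\delta w_2].$$
All four brackets are nonnegative, except that the last one equals $-\delta$ when $w=e_2$.

In that case $u(p)=p_2\ge\max\{0,p_1\}$ and $p_1+|p'|_\infty\le\delta$. Put $m:=p_2-p_1/2$. Then $p_2\le2m$, $|p_1|\le2m$ and $|p'|_\infty\le\delta+2m$. Hence $|p|_\infty\ge3\delta$ implies $m\ge\delta$, as required. □

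Divide $Q$ into $N^n$ cubes $Q_c:=c+\eta Q$. Call a centre $c$ *active* if $Q_c$ lies in the interior of some $P_w$ and does not meet $3\delta Q$. For an active $c$, put $\xi_c:=w+\sigma c$.

The boundaries of the $P_w$ lie in $O(1)$ hyperplanes, each of which meets $O(N^{n-1})$ cubes. The set $3\delta Q$ meets $O(\delta^n/\eta^n)=O(N^{n-1})$ cubes. Therefore
$$\eta^n\,\#\{\text{active centres}\}\ge1-O(\eta). \tag{5.3}$$

Define finite sets by $\mathcal G_0:=\emptyset$ and
$$\mathcal G_{j+1}:=\{(x^\circ,b),(y^\circ,a)\}\cup\{(\xi_c+\tau x,\ c+\kappa p):\ c\text{ active},\ (x,p)\in\mathcal G_j\}.$$
The *marked triples* of $\mathcal G_{j+1}$ are $(x^\circ,y^\circ,z^\circ)$ and the images of the marked triples of $\mathcal G_j$ under the maps $x\mapsto\xi_c+\tau x$. The set $\mathcal G_0$ has none. By induction, $\mathcal G_j\subseteq3\mathbb B\times Q$, and all marked triples lie in $3\mathbb B$.

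**Lemma 5.2** *For large $N$, every $\mathcal G_j$ is strictly monotone. That is, $\langle x-\tilde x,v-\tilde v\rangle>0$ for distinct elements $(x,v)$ and $(\tilde x,\tilde v)$.*

*Proof* We use induction on $j$. Two elements of the same copy are covered by the induction hypothesis, and the two new elements are covered by (5.2).

Let $(x,v)$ belong to the copy indexed by $c$, where $Q_c\subseteq P_w$. Then $v+\eta^2Q\subseteq Q_c$. Thus an inequality $\langle d,p-\tilde v\rangle\ge0$, valid for all $p\in Q_c$, implies
$$\langle d,v-\tilde v\rangle\ge\eta^2|d|.$$
We apply this in three cases.

- Let $(\tilde x,\tilde v)$ belong to the copy of another centre $\tilde c$ in the same $P_w$. Take $d:=c-\tilde c$, so that $|d|\ge2\eta$. Since $x-\tilde x=\sigma d+O(\tau)$, the product is at least $2\eta^8-O(\eta^9)$.
- Let it belong to a copy in $P_{\tilde w}$ with $\tilde w\ne w$. Take $d:=w-\tilde w$ and use (5.1). Since $x-\tilde x=d+O(\sigma)$, the product is at least $\eta^2-O(\eta^5)$.
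- Let it be $(x^\circ,b)$ or $(y^\circ,a)$. Take $d:=w-\tilde x$ and use Lemma 5.1. Here $|d|\ge s$ and $x-\tilde x=d+O(\sigma)$, so the product is at least $\eta^4-O(\eta^5)$.

All three lower bounds are positive for large $N$. □

### 5.2 The Size of an Adapted Kernel

For a kernel $G=(G_1,\dots,G_n)$ on $N\mathbb B$, put
$$\Phi(G):=\sum_{i=1}^n\big(G_i(Ne_i)-G_i(-Ne_i)\big)\ge0 .$$
Like $D_G$, this number does not change when an affine map with skew-symmetric linear part is added to $G$.

**Lemma 5.3** *After adding a suitable map of this kind to $G$, we have, for $|\xi|\le3$ and $e\in\{\pm e_1,\dots,\pm e_n\}$,*
$$|G(\xi)|=O(\Phi(G)),\qquad\langle e,G(\xi)\rangle\le\langle e,G(Ne)\rangle+O(\eta)\Phi(G).$$

*Proof* Write $\Phi:=\Phi(G)$. We may assume that $G(0)=0$. Then the numbers $\langle e,G(Ne)\rangle$ are nonnegative, with sum $\Phi$.

For $i<j$, put $\alpha_\pm:=G_j(\pm Ne_i)$ and $\beta_\pm:=G_i(\pm Ne_j)$. Monotonicity between the points $\pm Ne_i$ and $\pm Ne_j$ shows that each of
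$$\alpha_++\beta_+,\qquad\beta_--\alpha_+,\qquad\alpha_--\beta_+,\qquad-\alpha_--\beta_-$$
is at most $\Phi$. Their sum is zero, so each is at least $-3\Phi$. Subtract from $G$ the skew-symmetric matrix whose $(j,i)$ entry is $\alpha_+/N$, for each $i<j$. We then have $|G(Ne)|=O(\Phi)$ for every $e$.

Monotonicity between $\xi$ and $Ne$ gives
$$\langle e,G(\xi)\rangle\le\langle e,G(Ne)\rangle+3\eta\,(|G(\xi)|+|G(Ne)|).$$
Taking the maximum over $e$ proves the first estimate when $N\ge6\sqrt n$. The second then follows from the same inequality. □

For an active $c$, define a kernel on $N\mathbb B$ by $G^c(x):=G(\xi_c+\tau x)$. The next inequality is the key step.

**Lemma 5.4** *For large $N$, every kernel $G$ on $N\mathbb B$ satisfies*
$$(1+O(\eta))\,\Phi(G)\ge\eta^{n-1}\sum_{c\text{ active}}\Phi(G^c)+2^{1-n}\big(D_G(x^\circ,y^\circ)+D_G(z^\circ,x^\circ)\big).$$

*Proof* We may normalize $G$ as in Lemma 5.3, since this changes none of the terms. Write $\Phi:=\Phi(G)$.

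Consider the cells $Z=P_w\cap Q_c$ with nonempty interior, and put $\xi_Z:=w+\sigma c$. These cells are the domains of linearity in $Q$ of the convex function
$$p\mapsto u(p)+\sigma\max_c\{\langle c,p\rangle-|c|^2/2\},$$
whose gradient on $Z$ is $\xi_Z$. Suppose that $Z$ and $Z'$ share a facet $E$, with unit normal $\nu_E$ pointing out of $Z$. Then $\xi_{Z'}-\xi_Z$ is a positive multiple of $\nu_E$, and so
$$m_E:=\langle\nu_E,G(\xi_{Z'})-G(\xi_Z)\rangle\ge0 .$$

Write $|E|$ for the area of a facet. The outer normals of a polytope, weighted by the areas of its facets, sum to zero. Pair this relation for $Z$ with $G(\xi_Z)$, and sum over all cells. We obtain
$$\sum_{E\text{ interior}}|E|\,m_E=\sum_{E\subseteq\operatorname{bdry}Q}|E|\,\langle\nu_E,G(\xi_Z)\rangle\le2^{n-1}(1+O(\eta))\Phi, \tag{5.4}$$
where the inequality follows from Lemma 5.3. We estimate the left-hand side from below using two disjoint families of facets.

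The first family consists of the facets of active cubes. Each has area $(2\eta)^{n-1}$ and separates two cells of the same $P_w$. Hence $\xi_{Z'}=\xi_Z+2\sigma\eta\,\nu_E$. Since $\tau N\le\sigma\eta$, monotonicity along this segment gives
$$m_E\ge\langle\nu_E,G(\xi_Z+\tau N\nu_E)-G(\xi_Z)\rangle+\langle\nu_E,G(\xi_{Z'})-G(\xi_{Z'}-\tau N\nu_E)\rangle .$$
Both terms are nonnegative. The $2n$ terms that belong to an active cube $Q_c$ add up to $\Phi(G^c)$. This family therefore contributes at least $(2\eta)^{n-1}\sum_c\Phi(G^c)$.

The second family consists of the facets contained in $P_0\cap P_{e_i}$, for $i=1,2$. Let $m_i$ be the least $m_E$ among those in $P_0\cap P_{e_i}$. This family contributes at least $(m_1+m_2)/2$. By (5.4), it remains to prove that
$$D_G(x^\circ,y^\circ)\le\tfrac12m_1+O(\eta)\Phi,\qquad D_G(z^\circ,x^\circ)\le\tfrac12m_2+O(\eta)\Phi. \tag{5.5}$$

We use the following consequence of monotonicity and Lemma 5.3. If $\zeta,\zeta'\in3\mathbb B$ and $\zeta'-\zeta=\lambda e_i+h$ with $\lambda>0$, then
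$$G_i(\zeta)\le G_i(\zeta')+O(|h|/\lambda)\Phi. \tag{5.6}$$

We have $m_1=G_1(\xi')-G_1(\xi)$ for some points $\xi=O(\sigma)$ and $\xi'=e_1+O(\sigma)$. Put $\zeta_t:=x^\circ+t(y^\circ-x^\circ)=\frac t2e_1+O(s)$. By (5.6),
$$G_1(y^\circ)\le G_1(\xi')+O(\sigma)\Phi,\qquad G_1(\zeta_t)\ge G_1(\xi)-O(s/t)\Phi.$$
For $t<s$ we use instead the bound $|G|=O(\Phi)$. Since $y^\circ-x^\circ=\frac12e_1+O(s)$, we get
$$D_G(x^\circ,y^\circ)=\int_0^1\langle y^\circ-x^\circ,G(y^\circ)-G(\zeta_t)\rangle\,dt\le\tfrac12m_1+O(s\log(1/s))\Phi .$$

Similarly, $m_2=G_2(\xi')-G_2(\xi)$ for some $\xi=O(\sigma)$ and $\xi'=e_2+O(\sigma)$. Monotonicity along the second axis and (5.6) give
$$D_G(z^\circ,x^\circ)\le\tfrac12\big(G_2(z^\circ)-G_2(x^\circ)\big)\le\tfrac12m_2+O(\sigma/s)\Phi .$$
Both error terms are $O(\eta)\Phi$, which proves (5.5). □

*Proof of Theorem 3.4* Put $\varepsilon_j:=(\delta/8)(\kappa\tau)^{j-1}$. Call a kernel on $N\mathbb B$ *$j$-admissible* if it satisfies (3.1) with error $\varepsilon_j$ on every marked triple of $\mathcal G_j$, the values of $S$ being those prescribed by $\mathcal G_j$. Let $\varphi_j$ be the infimum of $\Phi$ over the $j$-admissible kernels. Thus $\varphi_0=0$.

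Let $G$ be $(j+1)$-admissible. Passing to a copy multiplies the left-hand side of (3.1) by $\kappa\tau$. Moreover,
$$D_G(\xi_c+\tau x,\xi_c+\tau y)=\tau D_{G^c}(x,y).$$
Hence $G^c/\kappa$ is $j$-admissible, and $\Phi(G^c)\ge\kappa\varphi_j$. By (5.2), we also have $D_G(x^\circ,y^\circ)+D_G(z^\circ,x^\circ)\ge\delta/8$. Lemma 5.4 and (5.3) now give, for large $N$,
$$\varphi_{j+1}\ge(1-O(\eta))\varphi_j+2^{-n-3}\delta .$$
Since $N\eta=1$, iterating $N$ times yields $\varphi_N\ge\gamma N\delta=\gamma N^{1-1/n}$, where $\gamma>0$ depends only on $n$.

Divide the points of $\mathcal G_N$ by $N$ and the values by $\sqrt n$. This gives a finite strictly monotone set $\mathcal G\subseteq\mathbb B\times\mathbb B$. For small $\lambda>0$, the set $\{(x-\lambda v,v):(x,v)\in\mathcal G\}$ is still monotone. Extend it by Fact 2.2 to an operator $M$, and put
$$S_N:=(M^{-1}+\lambda I)^{-1}.$$
This Yosida approximation is monotone and Lipschitz, takes values in $\mathbb B$, and has $\mathcal G$ in its graph.

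Let $G$ be $N^{-12N}$-adapted to $S_N$ on $\mathbb B$. For large $N$ we have $N\sqrt n\,N^{-12N}\le\varepsilon_N$. Hence $x\mapsto\sqrt n\,G(x/N)$ is $N$-admissible, and
$$2n^{3/2}\sup_{\mathbb B}|G|\ge\varphi_N\ge\gamma N^{1-1/n}.\qquad\square$$

### 5.3 Generic Operators

*Proof of Theorem 3.5* Let $V=x_0+\rho\mathbb B\subseteq\mathbb B$ be a ball with rational centre and radius, and let $L$ be a positive integer. Denote by $\mathcal M(V,L)$ the set of $S\in\mathcal M$ that have a $0$-adapted kernel $G:V\to L\mathbb B$. A monotone map on an open ball is locally bounded. It is therefore enough to show that each $\mathcal M(V,L)$ is closed and has empty interior.

Let $S_j\to S$, where $S_j\in\mathcal M(V,L)$. By Tychonoff's theorem, a subnet of the corresponding kernels converges pointwise to a kernel $G:V\to L\mathbb B$. Their distances converge to $D_G$, because the integrands in Definition 2.1 are uniformly bounded monotone functions of $t$. Thus $S\in\mathcal M(V,L)$, and this set is closed.

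Lipschitz maps are dense in $\mathcal M$, as one sees by mollifying $x\mapsto S((1-\beta)x)$ for small $\beta>0$. If $\mathcal M(V,L)$ had interior points, there would be a $\lambda$-Lipschitz map $S\in\mathcal M$ and a number $\theta>0$ such that
$$S+\theta S_N((\cdot-x_0)/\rho)\in\mathcal M(V,L)\quad\text{for all large }N.$$
Let $G$ be a corresponding kernel. We have
$$|\langle x-z,Sx-Sy\rangle|\le\tfrac\lambda2|x-y|^2+\tfrac\lambda2|z-x|^2=D_{\lambda I}(x,y)+D_{\lambda I}(z,x).$$
It follows that the kernel $\xi\mapsto\theta^{-1}(G+\lambda I)(x_0+\rho\xi)$ is $0$-adapted to $S_N$ on $\mathbb B$. It is bounded by $(L+\lambda)/\theta$, independently of $N$. This contradicts Theorem 3.4. □

**Remark 5.5** Two questions remain open here. First, for fixed $n\ge2$, the exponents $1-1/n$ and $1$ in (3.3) do not match. Second, [12] considers a relaxed inequality with the additional term $D_f(z,y)$ on the right-hand side. Theorem 3.3 applies to it as well, but our construction does not decide whether it can always be satisfied with $\varepsilon=0$.
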